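\documentclass[preprint,12pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\mc}{\mathcal}
\newcommand{\init}{w^{\textnormal{init}}}
\newcommand{\noop}{\mathit{noop}}
\newcommand{\pub}{\textnormal{pub}}
\newcommand{\Cl}[1]{\texttt{ClassicalEFG}(#1)}
\newcommand{\EF}[1]{\texttt{ExtForm}(#1)}

\begin{document}

\begin{frontmatter}
\title{A Direct Proof of the Correspondence Between Factored-Observation Stochastic Games and Timeable Extensive-Form Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Game theory describes sequential decisions under imperfect information by extensive-form games (EFGs), whereas multiagent reinforcement learning prefers models built from states and observations.
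Kovařík, Schmid, Burch, Bowling, and Lisý connected the two by showing that unrolling factored-observation stochastic games (FOSGs) produces exactly the 1-timeable EFGs with perfect recall.
Their proof passes through a third model, for which one has to construct and verify a public partition and information sets for the non-acting players.

We give a proof that needs none of these objects.
Each player is told the current information set on their turn and is shown a blank otherwise.
Perfect recall then fixes the non-blank entries of the player's action-observation history, and 1-timeability fixes their positions.
The argument uses no induction and no auxiliary lemma, and it covers infinite games.
\end{abstract}
\end{frontmatter}

\section{Introduction}

An agent who acts in a partially observable environment has to rely on what they have seen so far, and there are two common ways of formalizing this.
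An extensive-form game (EFG) lists the situations that the acting player cannot tell apart.
A partially observable stochastic game \cite{POSG} lists the observations that the players receive as the world changes.
To move results between the two settings, we need to know which games can be written in both ways.

Kovařík et al.\ \cite{FOSG} answered this question for factored-observation stochastic games (FOSGs), in which each observation has a private and a public part.
By their Theorem~3.10, an EFG comes from a FOSG precisely when it has perfect recall and is 1-timeable, meaning that no information set contains nodes of different depths.

However, their route to this result is indirect.
To turn an EFG into a FOSG, they
(1) extend each player's information partition to the whole tree by a labelling with four cases,
(2) merge overlapping cells until a public partition emerges,
(3) argue that the resulting ``augmented'' EFG has perfect recall and no thick public sets, and
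(4) apply a separate representation theorem for augmented EFGs.
The opposite direction relies on that theorem as well.
Augmented EFGs are valuable for decomposition, but the statement being proved does not mention them.

\subsection*{Outline and Contributions}

We prove both directions directly (Theorem~\ref{thm:main}).
Steps (1)--(4) are replaced by writing down a FOSG and reading off its information states.
The observation function we use is a known one (Section~\ref{sec:related}).
Our contribution is the short argument that it already proves the theorem: \emph{an information set determines its own depth, so it can appear in only one place in a player's memory.}

Section~\ref{sec:model} recalls the FOSG model.
Section~\ref{sec:efr} states the theorem and illustrates the argument on Kuhn poker.
It also treats augmented EFGs (Theorem~\ref{thm:aug}), which the main proof does not use.
Section~\ref{sec:disc} discusses earlier work.
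The proofs are in Appendix~A, and Appendix~B records routine details of the two formalisms.

\section{Factored-Observation Stochastic Games}\label{sec:model}

This section recalls the parts of the model of \cite{FOSG} that we need.

\subsection{The Basic Model}

In a \textbf{FOSG} $G=\langle \mc N,\mc W,p,\init,\mc A,\mc T,\mc R,\mc O\rangle$, the players $\mc N=\{1,\dots,N\}$ move through a compact\footnote{Compact spaces are Hausdorff, and distributions are regular Borel measures. Readers interested in finite games can ignore all topology.} space $\mc W$ of \textbf{world states}, starting from $\init$.
The players in $p(w)$ are \textbf{active} at $w$, and $p(\init)=\emptyset$.
An active player $i$ picks $a_i$ from a non-empty compact set $\mc A_i(w)$ of \textbf{legal actions}, while an inactive one has $a_i=\noop$.
Unless $w$ is \textbf{terminal}, which requires $p(w)=\emptyset$, the next state $w'$ is drawn from $\mc T(w,a)$.
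Player $i$ then earns $\mc R_i(w,a,w')$ and receives the \textbf{observation}
\[
\mc O_i(w,a,w')=\big(\mc O_{\textnormal{priv}(i)}(w,a,w'),\ \mc O_\pub(w,a,w')\big).
\]
As in \cite[Remark~2.1]{FOSG}, random choices may also be assigned to a \textbf{chance player} $c$, an additional player whose policy is fixed.\footnote{We use $c$ for convenience. It is needed only for EFGs that list chance actions outside the support of the chance distribution (Appendix~B.3).}

\subsection{Histories and Information States}

A \textbf{history} is a sequence $h=w^0a^0w^1\dots w^t$ with $w^0=\init$, legal joint actions $a^k$, and $w^{k+1}\in\operatorname{supp}\mc T(w^k,a^k)$.
Writing $O_i^{k+1}:=\mc O_i(w^k,a^k,w^{k+1})$, the \textbf{information state} of $i$ at $h$ is
\[
s_i(h):=(a_i^0,O_i^1,a_i^1,O_i^2,\dots,a_i^{t-1},O_i^t).
\]
The \textbf{public state} $s_\pub(h)$ keeps only the public observations.
The model requires that \textbf{players know their options}: $s_i(h)$ must determine whether $i$ is active at $h$ and which actions are legal for them.

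Note that every transition leaves a trace in $s_i(h)$, even when the observation says nothing.
Players can therefore count transitions, and a construction has to ensure that they learn nothing from the count.

\section{Extensive Form Representation of FOSGs}\label{sec:efr}

We first describe how a FOSG is unrolled into a tree (Section~\ref{sec:unroll}).
We then characterize the classical EFGs (Section~\ref{sec:main}) and the augmented EFGs (Section~\ref{sec:aug}) that arise in this way.

\subsection{Unrolling a FOSG into a Classical EFG}\label{sec:unroll}

\begin{definition}[Classical EFG]
A \textbf{classical EFG} is played on a tree $\mc H$ of finite action sequences, called \textbf{nodes}.
The set $\mc A$ of all actions and the sets $\mc A(h)=\{a\mid ha\in\mc H\}$ are compact.
Each leaf $z$ carries utilities $u(z)\in\mathbb R^{\mc N}$.
Every other node $h$ belongs to some $p(h)\in\mc N\cup\{c\}$, and each chance node carries a distribution $\pi_c(h)$ on $\mc A(h)$.
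The nodes of each $i\in\mc N$ are partitioned into information sets, or \textbf{infosets}, on each of which $\mc A(\cdot)$ is constant.
\end{definition}

We write $I_i(h)$ for the infoset of $i$ that contains $h$, $|h|$ for the depth of $h$, and $h^k$ for the ancestor of $h$ at depth $k$.

\begin{definition}[Perfect recall and 1-timeability]
The \textbf{action-infoset history} $X_i(h)$ lists, in the order of $k$, the pairs $(I_i(h^k),a)$ for which $k<|h|$, $p(h^k)=i$, and $h^{k+1}=h^ka$.
A classical EFG has \textbf{perfect recall} if each $X_i$ is constant on every infoset of $i$.
It is \textbf{1-timeable} if depth is constant on every infoset.\footnote{The definition in \cite{FOSG} asks for non-negative labels that are constant on infosets and grow by exactly one along each edge. This is the same condition, since such labels equal the depth plus a constant.}
\end{definition}

Call a FOSG \textbf{serial} if each state has at most one active player and the transitions from states with an active player are deterministic.
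Any other FOSG is first \textbf{serialized}, by letting the players choose their actions in turn and in secret.
Appendix~B.1 spells out one way of doing so, but the proofs use only that the result is a serial FOSG.

\begin{definition}[Unrolling]
For a serial FOSG $G$, the nodes of $\Cl{G}$ are the histories of $G$.
A history with an active player belongs to that player and has one child per legal action.
Any other non-terminal history is a chance node, whose actions are the possible next states, distributed according to $\mc T$.
Utilities are the sums of rewards.
Two nodes $g,h$ of player $i$ share an infoset if and only if $s_i(g)=s_i(h)$.
If $G$ is not serial, we unroll its serialization.
\end{definition}

We identify EFGs that differ only in the names of nodes and actions, or by a single-action chance node placed above the root.\footnote{The representation in \cite{FOSG} is specified up to formal details, and its converse statements tacitly use two conventions that we make explicit. The extra root has to be disregarded, since $p(\init)=\emptyset$ would otherwise exclude every game opened by a player. Serial games have to be unrolled as they are, since serialization ends each round with a chance node and would exclude every game where somebody moves twice in a row.}

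\subsection{Comparison of FOSGs and Classical EFGs}\label{sec:main}

We can now state the result, which is Theorem~3.10 of \cite{FOSG}:

\begin{restatable}[FOSGs and 1-timeable EFGs]{theorem}{MainThm}\label{thm:main}
A classical EFG is of the form $\Cl{G}$ for some FOSG $G$ if and only if it is 1-timeable and has perfect recall.
\end{restatable}

Informally, the FOSG we construct is a referee who walks down the tree and hands out notes at every node.
The acting player's note names the current infoset, and all other notes are blank ($\bot$).
These notes clearly tell the players enough.
The following example shows why they do not tell them too much.

\begin{example}[Kuhn poker]
Suppose that chance deals $Q$ to player one and then deals a hidden card to player two.
Player one checks at an infoset $I$ of depth $2$, player two bets, and player one now has to act at an infoset $I'$ of depth $4$.
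The notes and actions of player one are
\[
\underbrace{(\bot,\noop)}_{\text{depth }0},\
\underbrace{(\bot,\noop)}_{\text{depth }1},\
\underbrace{(I,\textnormal{check})}_{\text{depth }2},\
\underbrace{(\bot,\noop)}_{\text{depth }3},\ I'.
\]
Somebody who is told only $I'$ can reproduce this line.
Perfect recall tells them that the only earlier decision was $(I,\textnormal{check})$.
The depths of $I$ and $I'$ tell them where these two entries go, and the rest is blank.
\end{example}

More generally, an EFG is \textbf{timeable} \cite{timeability} if its nodes have non-negative real labels that are constant on infosets and grow by at least one along each edge.
As in \cite{FOSG}, the theorem extends to such games by padding:

\begin{restatable}[Timeable EFGs]{corollary}{Padding}\label{cor:padding}
After single-action chance nodes are inserted into its edges, any timeable perfect-recall EFG is of the form $\Cl{G}$.
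\end{restatable}

\subsection{Comparison of FOSGs and Augmented EFGs}\label{sec:aug}

An \textbf{augmented EFG} replaces the classical infosets by partitions $\mc I_1,\dots,\mc I_N,\mc I_\pub$ of the whole tree.
Each $\mc I_i$ refines $\mc I_\pub$, and each cell of $\mc I_i$ determines whether $i$ acts and which actions are legal for $i$.
Grouping all nodes of $\Cl{G}$ by $s_1,\dots,s_N$, and $s_\pub$ gives such a game, denoted $\EF{G}$.

A cell is \textbf{thick} if it contains a node together with one of its strict descendants.
The game has \textbf{perfect recall} if, for every $j\in\mc N\cup\{\pub\}$, the cell $I_j(h)\in\mc I_j$ containing $h$ determines the sequence of $j$'s cells and $j$'s actions on the way to $h$.
Here, ``pub'' is an observer who never acts.
Letting the referee announce the current cells at every node, as \cite{FOSG} does, gives their Theorem~3.6:

\begin{restatable}[FOSGs and augmented EFGs]{theorem}{AugThm}\label{thm:aug}
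An augmented EFG is of the form $\EF{G}$ for some FOSG $G$ if and only if it has perfect recall and no cell of $\mc I_\pub$ is thick.
\end{restatable}

The definition of perfect recall in \cite{FOSG} mentions only the players, but it has to be read as including the public observer:

\begin{example}[A forgetful public partition]\label{ex:forget}
Let chance choose $L$ or $R$ uniformly and then make a forced move $x$.
Give the only player the partition into singletons, and let $\mc I_\pub$ consist of $\{\emptyset\}$, $\{L\}$, $\{R\}$, and $\{Lx,Rx\}$.
The player forgets nothing and no cell is thick.
Yet no FOSG yields this game, since $s_\pub(Lx)=s_\pub(Rx)$ implies $s_\pub(L)=s_\pub(R)$.
\end{example}

A proof of Theorem~\ref{thm:main} through augmented EFGs thus has one more property of the public partition to check.
The direct proof is unaffected.

\section{Discussion}\label{sec:disc}

We close by tracing the origin of the ingredients and summarizing what has been simplified.

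\subsection{Related Work}\label{sec:related}

The FOSG model, both theorems, the padding argument, and the use of nodes as world states come from \cite{FOSG}, and the results are restated in \cite{Schmid}.
Timeability, together with the remark that the labels can be rounded down, is taken from \cite{timeability}.

The idea of \emph{observing the name of the current infoset} has appeared several times.
The closest instance is due to Kovařík and Lisý \cite{KL}.
Their Example~3.1 has exactly our observation function, but applies it to players without memory.
Their Example~4.2 gives the players memory, but discards the empty observations.
Morrill et al.\ \cite{POHP} let each observed infoset overwrite the player's previous state.
In none of these three settings can a player count the blanks, so the question settled by our argument does not arise.
Berwanger and Doyen \cite[Lemma~2.4]{BD} treat players who do count the steps, but they start from a partition of all histories, which corresponds to Theorem~\ref{thm:aug}.
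Garrido-Merchán \cite{GM} uses nodes as states and infosets as observations to relate one-player EFGs to POMDPs.
Battigalli and Generoso \cite{BG} study more broadly how the flow of information and the players' memory combine into information partitions.

The link between \emph{equal depths and information outside of one's turn} is older than FOSGs.
In economics, 1-timeable games are known as von Neumann games.
Battigalli and Bonanno \cite{BB} extend the information partitions of such games, under perfect recall, to all nodes.
Bonanno \cite{Bonanno} shows that an extension in which players remember their past knowledge exists exactly for von Neumann games with memory at decision nodes.
The insight that equal depth is the relevant condition is thus theirs.
These results play the role of steps (1) and (3) from the introduction, after which the partitions still have to be converted into observations.

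\subsection{Conclusion}

The simplification comes from \emph{defining the observations first}.
A partition that is built by hand has to be checked for perfect recall, whereas a partition by information states has this property automatically.
All that remains is to compare information states with infosets at the nodes where a player acts, and this takes one paragraph.
The extended partitions are still available to anybody who needs them, since grouping all nodes by their information states in our FOSG gives the players' partitions that \cite{FOSG} defines case by case.

\appendix
\section*{Appendix}
\renewcommand{\thesection}{\Alph{section}}

\section{Proofs}

\MainThm*

\begin{proof}
\emph{From FOSGs to EFGs.}
By the definition of unrolling, we may assume that $G$ is serial.
Let $g$ and $h$ share an infoset of $i$, so that $s_i(g)=s_i(h)$.
An information state has two entries per transition, so $|g|=|h|$.
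For $k<|h|$, the first $2k$ entries give $s_i(g^k)=s_i(h^k)$.
Hence $i$ acts either at neither of $g^k,h^k$ or at both.
In the latter case, the two nodes share an infoset, and entry $2k+1$ shows that $i$ takes the same action at both.
Thus $X_i(g)=X_i(h)$.

\medskip
\emph{From EFGs to FOSGs.}
Let $E$ be 1-timeable with perfect recall.
The states of the serial game $G_E$ are the nodes of $E$ and a state $\init$ that leads to the root.
At a non-leaf $h$, the player $p(h)$ picks $a\in\mc A(h)$ and the game moves to $ha$.
(The chance player observes the state and follows $\pi_c$.)
Leaves are terminal, entering a leaf $z$ pays $u(z)$, and all other rewards are zero.
The public observation is constant, and on entering $h$, each $i\in\mc N$ privately observes
\[
o_i(h):=\begin{cases} I_i(h) & \text{if $i$ acts at $h$,}\\ \bot & \text{otherwise.}\end{cases}
\]
Apart from $\init$ itself, the histories of $G_E$ are the paths to the nodes of $E$, and we identify each with its endpoint.
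Unrolling $G_E$ thus returns the tree, players, chance probabilities, and utilities of $E$.

It remains to compare the infosets.
Omitting the public observation, we have
\begin{equation}\label{eq:state}
s_i(h)=\big(\noop,\ e^0,\dots,e^{|h|-1},\ o_i(h)\big),
\end{equation}
where the pair $e^k$ consists of $o_i(h^k)$ and $i$'s action at $h^k$.
This pair is $(\bot,\noop)$ when $i$ does not act at $h^k$, and the remaining pairs form $X_i(h)$.

The last entry of \eqref{eq:state} says whether $i$ acts and, if so, in which infoset.
So the players know their options, and nodes from different infosets have different information states.

Conversely, if $h$ lies in an infoset $I$ of $i$, then \eqref{eq:state} can be written down from $I$ alone.
Its last entry is $I$.
By 1-timeability, every infoset has a depth, and $|h|$ is the depth of $I$.
By perfect recall, $I$ determines $X_i(h)$.
Each pair $(J,a)$ of $X_i(h)$ is the entry $e^k$ whose index $k$ is the depth of $J$, because $h^k\in J$.
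All other pairs are $(\bot,\noop)$.
Hence $s_i$ is constant on $I$, and $\Cl{G_E}=E$.
\end{proof}

\Padding*

\begin{proof}
Round the labels down to integers $\tau(h)$.
They remain constant on infosets and still grow by at least one along each edge.
Insert $\tau(ha)-\tau(h)-1$ single-action chance nodes between each $h$ and $ha$.
An original node $h$ now has depth $\tau(h)-\tau(\emptyset)$, and $X_i(h)$ is unchanged, so Theorem~\ref{thm:main} applies.
\end{proof}

\AugThm*

\begin{proof}
Let $G$ be serial and $j\in\mc N\cup\{\pub\}$.
The sequence $s_j(h)$ records $j$'s actions and has every $s_j(h^k)$ as a prefix, which gives perfect recall.
Its length determines $|h|$, so no cell is thick.

Conversely, given an augmented EFG $E$ with these two properties, take $G_E$ as above but with private observations $I_i(h)$ and public observation $I_\pub(h)$ on entering any node $h$.
The players know their options because their cells determine them.
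No cell of any partition is thick, since each $\mc I_i$ refines $\mc I_\pub$.
The sequence of $j$'s cells on the way to $h$ therefore has exactly one term per node.
Together with $j$'s actions, it determines $s_j(h)$, as each cell lies in a unique cell of $\mc I_\pub$.
By perfect recall, $I_j(h)$ thus determines $s_j(h)$.
In turn, the last entry of $s_j(h)$ names $I_j(h)$.
Grouping the nodes by $s_j$ hence gives $\mc I_j$.
\end{proof}

\section{Formal Details of the Models}

This section checks that the objects used above fit the formal definitions.
None of it involves perfect recall or timeability.

\subsection{Serialization}

Number the players of $G$, including $c$ if present, as $1,\dots,M$.
The serialized game has the states $(w)$ for $w\in\mc W$ and, for non-terminal $w$, the intermediate states $(w,a_1,\dots,a_k)$ with $1\le k\le M$ and legal $a_j$.
It starts at $(\init)$, and $(w)$ is terminal when $w$ is.
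In a non-terminal state with $0\le k<M$ recorded actions, player $k+1$ is active if they are active at $w$, and nobody else is.
Their action, or $\noop$, is appended to the state, with zero rewards and blank observations.
When $k=M$, nobody is active and the game moves to $(w')$, where $w'\sim\mc T(w,a)$, with the rewards and observations of $G$.

Each round takes $M+1$ transitions.\footnote{This is the construction of \cite[Example~B.1]{FOSG}, except that inactive players also get a slot. Otherwise, counting the transitions could reveal how many players were active.}
So, $k$ steps into the round that follows a history $h$ of $G$, the information state of $i$ amounts to $s_i(h)$, the number $k$, and, if $i\le k$, the action $a_i$.
The players therefore know their options, and they decide with exactly the information they had in $G$.

\subsection{Infinite Games}

The definitions require certain spaces to be compact, but impose no continuity.
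A disjoint union of compact spaces is locally compact, so it becomes compact after one point is added.
This settles all three cases:
\begin{itemize}
\item For the states of $G_E$, take the disjoint union of the powers $\mc A^n$, $n\ge0$, with $\init$ as the added point. Sequences outside $\mc H$ are unreachable terminal states.
\item For the actions of $\Cl{G}$, take the disjoint union of the distinct sets of available actions. Each is a set of legal actions or the support of a transition, and hence compact.
\item For the states of a serialization, take $\mc W$ and the intermediate states as singletons. The added point is an unreachable terminal state.
\end{itemize}
The proofs make no use of termination.
If games are required to end, as in \cite{FOSG}, then $G_E$ inherits this property from $E$, since the two have the same plays and chance probabilities.

\subsection{Doing Without the Chance Player}

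At a chance node $h$ of $E$, we can instead let nobody be active in $G_E$ and let the next state be $ha$ with $a\sim\pi_c(h)$.
The map $a\mapsto ha$ is a homeomorphism of $\mc A(h)$ onto a closed set of states, so this transition has support $\{ha\mid a\in\operatorname{supp}\pi_c(h)\}$.
If every $\pi_c(h)$ has full support, the tree and the players' information states are unchanged, and so are the proofs.
If, in addition, the root of $E$ is a chance node, it can serve as the initial state.
This only removes a constant prefix from every information state and public state, and no extra root is needed.

If some $\pi_c(h)$ lacks full support, then no FOSG without a chance player unrolls into $E$, because histories follow only the supports of transitions.

\end{document}
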